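\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sZ}{{\mathsf Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\bpi}{{\boldsymbol \pi}}
\newcommand{\bmu}{{\boldsymbol \mu}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Aggregate Kernel Feature Matching for Non-Stationary Mean-Field Games: A Threshold at Discount One Half and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
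We consider non-stationary mean-field games (MFGs) whose unknown reward lies in a reproducing kernel Hilbert space (RKHS) of functions of the state, the action and the population distribution. Existing imitation guarantees compare the learner with the expert at every time step. We ask whether a single discounted feature expectation is enough: if a population reproduces this one element of the RKHS, must it be in equilibrium? We prove that the answer is yes in every game if and only if the discount factor satisfies $\beta\le 1/2$. It is yes for every $\beta$ when the expert's flow is Markov, and for every rational $\beta$ when the horizon is finite. We then study approximate matching. For a Mat\'ern kernel of smoothness $\alpha>1$, a feature error $\eps$ implies exploitability $O(\eps^{1/\alpha})$ when $\beta<1/2$. For Lipschitz Markov experts it implies exploitability $O(\eps^{1/(\alpha+1)})$ at every $\beta$, and this exponent does not deteriorate however unstable the equilibrium dynamics are. The first exponent is always optimal. The second is optimal for all $\beta\ge1/2$ when $\alpha<2$, and for $\beta$ close to one otherwise. For the Gaussian kernel a logarithmic bound holds and every H\"older bound fails.
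\end{abstract}

\noindent\textbf{Keywords}: Discounted reward, exploitability, feature matching, inverse reinforcement learning, mean-field games, reproducing kernel Hilbert spaces.

\section{Introduction}

Mean-field games (MFGs) \cite{HuMaCa06,LaLi07} describe a continuum of agents, each of whom reacts to the distribution of the others. In a non-stationary MFG this distribution moves. A mean-field equilibrium (MFE) is then a policy that is optimal against the flow of distributions it generates. Inverse reinforcement learning (IRL) and imitation learning seek such a policy from demonstrations, without access to the reward.

For a single agent these methods rest on an observation of Abbeel and Ng \cite{AbNg04}: if the reward is linear in a feature map, then any policy with the expert's discounted feature expectation is optimal. One vector, summed over all times, thus certifies the learner. The same principle underlies occupancy matching \cite{SyBoSc08,HoEr16} and its kernel version \cite{KiPa18}. In a game the argument breaks down. Equal feature expectations give equal returns, but the learner may generate a different flow, against which deviating is profitable.

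Anahtarci, Kariksiz and Saldi \cite{AKS} extend their linear framework \cite{AKSjmlr} by placing the reward in a reproducing kernel Hilbert space (RKHS) of functions of the state, the action and the population. In the stationary case they show that one feature expectation, together with a constraint on the population, certifies an MFE \cite[Proposition~3.1]{AKS}. In the non-stationary case they impose a feature constraint and a population constraint at every time \cite[Proposition~6.1]{AKS}. After their Theorem~6.1 they stress that matching aggregated over time does not enforce these constraints. Their kernel, however, takes the population as an argument. The aggregate therefore records which distributions were visited, and the discount weights carry information about when. This suggests the question we study: \emph{does one aggregate kernel feature expectation, with no constraint on the flow, already certify a non-stationary MFE?}

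The strongest guarantees that we know of are time-indexed. Ramponi et al.\ \cite{Ra23} bound the exploitability of a learner linearly in the largest per-step distance between its state-action distribution and the expert's. Lambrecht and Lauri\`ere \cite{LaLa26} extend this to common noise and population-aware policies. Other recent work treats the stationary average-reward problem \cite{Al26} and the statistical recovery of linear rewards \cite{Li26}. For finitely many players, Bergerault, Cevher and Mehr \cite{BeCeMe26} give Markov games in which exact measure matching leaves a Nash gap. To our knowledge, the aggregate statistic has not been analyzed for non-stationary MFGs.

We answer the question in four parts. (i) Exact matching certifies an MFE in every game if and only if $\beta\le1/2$. It does so for every $\beta$ if the expert's flow is Markov (Theorems~\ref{thm:exact} and~\ref{thm:lower}). (ii) For Mat\'ern kernels, the worst-case exploitability under approximate matching is given by Table~\ref{tab:rates} (Theorems~\ref{thm:small}, \ref{thm:markov} and~\ref{thm:lower}). The threshold $1/2$ thus persists for Markov experts, as a jump in the exponent. (iii) The Gaussian kernel used in \cite{AKS} admits a logarithmic bound but no H\"older bound. (iv) Over a finite horizon, exact matching certifies an MFE for all but finitely many $\beta$, and for all rational $\beta$ (Theorem~\ref{thm:finite}).

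\begin{table}[ht]
\centering
\caption{Order of the worst-case exploitability at feature error $\eps$, for Mat\'ern smoothness $\alpha>1$. When $\alpha\ge2$, the lower bound in the bottom right entry is proved only for $\beta$ close to one.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Expert & $\beta<1/2$ & $\beta>1/2$\\
\midrule
Arbitrary MFE & $\eps^{1/\alpha}$ & $1$\\
Lipschitz Markov MFE & $\eps^{1/\alpha}$ & $\eps^{1/(\alpha+1)}$\\
\bottomrule
\end{tabular}
\end{table}

The main technical result is Theorem~\ref{thm:markov}. If the equilibrium dynamics have Lipschitz constant $L>1/\beta$, the usual propagation of errors gives H\"older exponents proportional to $\log(1/\beta)/\log L$, as in the analysis of behavioral cloning in \cite{MaMeRe23}. Our exponent is independent of $L$. The proof shows that the learner can drift away from the expert only near approximately periodic points, where errors accumulate additively. Our counterexamples use greedy expansions in non-integer bases \cite{Re57} and power series with coefficients in $\{-1,0,1\}$, which are familiar from Bernoulli convolutions \cite{PeScSo00}.

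We close with a two-route traffic game with $\beta=0.9$, in which a strict equilibrium and an exploitable policy have the same feature expectation under every kernel.

\section{Preliminaries}

We consider an MFG $(\sX,\sA,p,r,\beta)$ with finite state and action spaces, transition probability $p(\cdot|x,a,\mu)$, real-valued reward $r$, discount factor $\beta\in(0,1)$ and a fixed initial distribution $\mu_0$. The horizon is infinite until Section~\ref{sec:finite}. Let $\sZ\triangleq\sX\times\sA\times\cP(\sX)$ and $d\triangleq|\sX|-1\ge1$. We identify the affine hull of $\cP(\sX)$ isometrically with $\R^d$ and write $|\cdot|$ for the Euclidean norm. The diameter of $\cP(\sX)$ is $\sqrt2$.

A policy is a sequence $\bpi=(\pi_t)_{t\ge0}$ of stochastic kernels from $\sX$ to $\sA$. Its flow $\bmu_\bpi$ is defined by $\mu_\bpi(0)=\mu_0$ and
\[
\mu_\bpi(t+1)=\sum_{x,a}p(\cdot|x,a,\mu_\bpi(t))\,\pi_t(a|x)\,\mu_\bpi(t)(x).
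\]
An agent who uses $\bpi$ against a flow $\bmu$ has $x(0)\sim\mu_0$ and $x(t+1)\sim p(\cdot|x(t),a(t),\mu(t))$, and earns
\[
J_\bmu(\bpi)\triangleq E^{\bpi,\bmu}\Big[\sum_{t\ge0}\beta^t\,r(x(t),a(t),\mu(t))\Big].
\]

\begin{definition}
The exploitability of $\bpi$ is $\cE(\bpi)\triangleq\sup_{\bpi'}J_{\bmu_\bpi}(\bpi')-J_{\bmu_\bpi}(\bpi)$. The policy $\bpi$ is an MFE if $\cE(\bpi)=0$.
\end{definition}

\begin{definition}
A sequence $(u_t)_{t\ge0}$ in a Euclidean space is Markov if $u_t=u_{t'}$ implies $u_{t+1}=u_{t'+1}$. It is $L$-Markov, where $L\ge1$, if $|u_{t+1}-u_{t'+1}|\le L|u_t-u_{t'}|$ for all $t,t'$.
\end{definition}

A flow generated by a master policy $\pi(a|x,\mu)$ \cite{Pe22} is Markov. It is $L$-Markov for some $L$ if $\pi$ and $p$ are Lipschitz in $\mu$. An equilibrium flow is also Markov whenever the equilibrium flow from each initial distribution is unique, because the tail of an MFE is an MFE.

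Let $\cH$ be the RKHS of a kernel $k$ on $\sZ$, with feature map $\Phi(z)\triangleq k(\cdot,z)$.

\begin{assumption}\label{ass}
(i) The kernel is
\[
k\big((x,a,\mu),(x',a',\mu')\big)=k_0\big((x,a),(x',a')\big)\int_{\R^d}e^{i\langle\xi,\mu-\mu'\rangle}\omega(\xi)\,d\xi,
\]
where $k_0$ is a strictly positive definite matrix. Either $\omega(\xi)=e^{-\sigma^2|\xi|^2/2}$ (Gaussian), or $\omega(\xi)=(1+\sigma^2|\xi|^2)^{-s}$ with $s=\alpha+d/2$ and $\alpha>1$ (Mat\'ern of smoothness $\alpha$). Here $\sigma>0$.
(ii) Each function $p(y|x,a,\cdot)$ extends to a smooth function on $\R^d$.
(iii) The expert $\bpi_E$ is an MFE for a reward $r\in\cH$ with $\|r\|_\cH\le1$.
\end{assumption}

The occupation measure and the aggregate feature expectation of $\bpi$ are
\begin{equation}\label{eq:feature}
m_\bpi\triangleq\sum_{t\ge0}\beta^t\sum_{x,a}\mu_\bpi(t)(x)\,\pi_t(a|x)\,\delta_{(x,a,\mu_\bpi(t))},
\qquad
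\langle\Phi\rangle_\bpi\triangleq\int\Phi\,dm_\bpi\in\cH .
\end{equation}
Given a learner $\bpi$, we write throughout
\[
u_t\triangleq\mu_{\bpi_E}(t),\quad v_t\triangleq\mu_\bpi(t),\quad \Delta_t\triangleq|u_t-v_t|,\quad m\triangleq m_\bpi-m_{\bpi_E},\quad
\eps\triangleq\|\langle\Phi\rangle_\bpi-\langle\Phi\rangle_{\bpi_E}\|_\cH .
\]
In upper bounds, $C$ denotes constants that depend only on $\sX,\sA,p,\beta,k$ and, where it appears, $L$.

\begin{remark}
In \cite{AKS} the features are evaluated with the flow frozen at the expert's, and separate constraints force the learner to generate that flow. On their feasible sets the two conventions agree. Once the flow constraints are dropped, \eqref{eq:feature} is the statistic that a population using $\bpi$ actually produces.
\end{remark}

We recall some standard facts about these kernels and the Sobolev spaces $H^s=H^s(\R^d)$; see \cite{Sr10}, \cite[Ch.~10]{We05} and \cite[Ch.~1--2]{BaChDa11}. Let $m_{x,a}$ be the section of $m$ at $(x,a)$, viewed as a signed measure on $\R^d$. Assumption~\ref{ass}(i) gives
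\begin{equation}\label{eq:fourier}
C^{-1}\eps^2\le\sum_{x,a}\int|\widehat m_{x,a}(\xi)|^2\,\omega(\xi)\,d\xi\le C\eps^2 .
\end{equation}
In particular, $\eps=0$ if and only if $m=0$. In the Mat\'ern case, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\Big|\int g\,dm\Big|\le C\eps\,\max_{x,a}\|g(x,a,\cdot)\|_{H^s}.
\end{equation}
We also use the product estimate
\begin{equation}\label{eq:product}
\|fg\|_{H^s}\le C\big(\|f\|_\infty\|g\|_{H^s}+\|g\|_\infty\|f\|_{H^s}\big).
\end{equation}
Finally, suppose that $f$ is supported in a set of volume $V$, that $0<b\le2$, and that $\|D^qf\|_\infty\le Ab^{-q}$ for $0\le q\le\lceil s\rceil$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives
\begin{equation}\label{eq:bump}
\|f\|_{H^s}\le CAV^{1/2}b^{-s}.
\end{equation}

The following simulation bound, of the kind used in \cite{Ra23}, reduces exploitability to the distance between flows.

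\begin{proposition}\label{prop:sim}
We have $\cE(\bpi)\le\eps+C\sum_t\beta^t\Delta_t$.
\end{proposition}

\begin{proof}
The reproducing property gives $J_v(\bpi)=\langle r,\langle\Phi\rangle_\bpi\rangle_\cH$. Since the expert is an MFE, it also gives $\sup_{\bpi'}J_u(\bpi')=\langle r,\langle\Phi\rangle_{\bpi_E}\rangle_\cH$. Hence
\[
\cE(\bpi)\le\eps+\sup_{\bpi'}|J_v(\bpi')-J_u(\bpi')|.
\]
Because $\int(1+|\xi|^2)\,\omega(\xi)\,d\xi<\infty$, the map $\Phi$ is bounded and Lipschitz in $\mu$, and so is $r$. Fix $\bpi'$. Since $p$ is Lipschitz, induction on $t$ shows that the laws of $(x(t),a(t))$ under the two flows are within $\ell_1$-distance $C\sum_{j<t}\Delta_j$. Therefore
\[
|J_v(\bpi')-J_u(\bpi')|\le C\sum_t\beta^t\sum_{j\le t}\Delta_j\le C\sum_j\beta^j\Delta_j.\qedhere
\]
\end{proof}

\section{Aggregate Feature Matching Problem}

This section studies the problem
\[
\mathbf{(AFM)}\qquad\text{Find $\bpi$ such that }\langle\Phi\rangle_\bpi=\langle\Phi\rangle_{\bpi_E}.
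\]
We use two kinds of test function. The first depends on the population alone. For bounded measurable $\psi:\cP(\sX)\to\R$,
\begin{equation}\label{eq:mass}
\int\psi(\mu)\,dm=\sum_t\beta^t\big(\psi(v_t)-\psi(u_t)\big).
\end{equation}
The second measures how far a flow is from being an orbit of a given map.

\begin{proposition}\label{prop:square}
For bounded measurable $G:\cP(\sX)\to\R^d$, let
\[
g_G(x,a,\mu)\triangleq\beta^{-1}|\mu|^2-2\langle p(\cdot|x,a,\mu),G(\mu)\rangle+|G(\mu)|^2 .
\]
Then
\[
\int g_G\,dm=\sum_t\beta^t|v_{t+1}-G(v_t)|^2-\sum_t\beta^t|u_{t+1}-G(u_t)|^2 .
\]
\end{proposition}

\begin{proof}
The average of $p(\cdot|x,a,v_t)$ under the learner's state-action distribution at time $t$ is $v_{t+1}$. Shifting the index in the first term below, we obtain
\begin{align*}
\int g_G\,dm_\bpi&=\sum_t\beta^t\big(\beta^{-1}|v_t|^2-2\langle v_{t+1},G(v_t)\rangle+|G(v_t)|^2\big)\\
&=\beta^{-1}|\mu_0|^2+\sum_t\beta^t|v_{t+1}-G(v_t)|^2 .
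\end{align*}
Subtract the same identity for the expert.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that either (i) $\beta\le1/2$, or (ii) the expert's flow is Markov. Then every solution of $\mathbf{(AFM)}$ generates the expert's flow and is an MFE.
\end{theorem}

\begin{proof}
We have $m=0$. By Proposition~\ref{prop:sim}, it suffices to prove that $v=u$.

(i) Suppose that the flows first differ at time $\tau\ge1$. Applying \eqref{eq:mass} to the indicator of $u_\tau$ gives
\[
\beta^\tau=\sum_{t>\tau}\beta^t\big(1_{\{v_t=u_\tau\}}-1_{\{u_t=u_\tau\}}\big)\le\beta^\tau\frac{\beta}{1-\beta}.
\]
This is impossible if $\beta<1/2$.

If $\beta=1/2$, it forces $v_t=u_\tau$ for all $t>\tau$. By symmetry, $u_t=v_\tau$ for all $t>\tau$. Let $w\triangleq u_{\tau-1}=v_{\tau-1}$. In Proposition~\ref{prop:square} with $G(\mu)=\mu$, all terms except those with $t=\tau-1$ cancel, so $|u_\tau-w|=|v_\tau-w|$. Since $u_\tau\ne v_\tau$, the point $w$ differs from both. Hence neither flow visits $w$ after time $\tau-1$, and
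\[
0=\int1_{\{\mu=w\}}\,p(\cdot|x,a,\mu)\,dm=\sum_{t:\,v_t=w}\beta^tv_{t+1}-\sum_{t:\,u_t=w}\beta^tu_{t+1}=\beta^{\tau-1}(v_\tau-u_\tau).
\]
This is a contradiction.

(ii) Define $G(u_t)\triangleq u_{t+1}$, and let $G$ be constant off the countable set $\{u_t\}$. Proposition~\ref{prop:square} gives $v_{t+1}=G(v_t)$ for all $t$. Since $v_0=u_0$, the flows coincide.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} needs only continuity of $p$ and a bounded kernel that embeds signed measures injectively. Part (ii) is a relative of the classical fact that an occupation measure determines a deterministic stationary policy on its support (see, e.g., \cite{SyBoSc08}). Here the action of the population is a whole distribution, and $m_\bpi$ reveals only its average over the visits to each $\mu$. Proposition~\ref{prop:square} recovers the missing variance.
\end{remark}

\section{Stability of Aggregate Feature Matching}

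We now allow $\eps>0$. The kernel is Mat\'ern, except in Proposition~\ref{prop:gauss}. Since $\Delta_t$ and $\cE(\bpi)$ are bounded, we may assume in the proofs that $0<\eps\le1$. We begin with a smooth substitute for the indicator used above.

\begin{proposition}\label{prop:cutoff}
Let $z\in\R^d$, $0<h\le2$ and $n\ge1$. There is $\psi:\R^d\to[0,1]$ such that $\psi(z)=1$, $\psi$ vanishes outside the open ball $B(z,h)$, $\psi(u_j),\psi(v_j)\in\{0,1\}$ for all $j<n$, and
\[
\Big|\sum_j\beta^j\big(\psi(u_j)-\psi(v_j)\big)\Big|\le C_0\,n^sh^{-\alpha}\eps .
\]
The constant $C_0$ depends only on the kernel.
\end{proposition}

\begin{proof}
Divide $(h/2,h)$ into $2n+1$ open intervals of equal length. One of them contains none of the $2n$ distances $|u_j-z|$, $|v_j-z|$ with $j<n$. Let $\psi$ be a smooth radial function about $z$ that decreases from $1$ to $0$ across this interval, with $\|D^q\psi\|_\infty\le C(n/h)^q$ for $q\le\lceil s\rceil$. By \eqref{eq:bump},
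\[
\|\psi\|_{H^s}\le Ch^{d/2}(n/h)^s=Cn^sh^{-\alpha}.
\]
Now apply \eqref{eq:dual} and \eqref{eq:mass}.
\end{proof}

\begin{theorem}\label{thm:small}
If $\beta<1/2$, then $\sum_t\beta^t\Delta_t\le C\eps^{1/\alpha}$ and $\cE(\bpi)\le C\eps^{1/\alpha}$.
\end{theorem}

\begin{proof}
Fix $t$ with $\Delta_t>0$. Apply Proposition~\ref{prop:cutoff} with $z=u_t$, $h=\Delta_t$ and $n=t+1$, and put $c_j\triangleq\psi(u_j)-\psi(v_j)$. Then $c_t=1$. The first index $\tau$ with $c_\tau\ne0$ therefore satisfies $\tau\le t$ and $|c_\tau|=1$. Since $|c_j|\le1$ for all $j$,
\[
\beta^t\,\frac{1-2\beta}{1-\beta}\le\beta^\tau-\sum_{j>\tau}\beta^j\le\Big|\sum_j\beta^jc_j\Big|\le C_0(t+1)^s\Delta_t^{-\alpha}\eps .
\]
Hence $\beta^t\Delta_t\le C(t+1)^{s/\alpha}\beta^{t(1-1/\alpha)}\eps^{1/\alpha}$, which is summable because $\alpha>1$. Proposition~\ref{prop:sim} completes the proof.
\end{proof}

For larger $\beta$, suppose that $u$ is $L$-Markov. Kirszbraun's theorem, followed by projection onto the simplex, gives an $L$-Lipschitz map $F:\R^d\to\cP(\sX)$ with $u_{t+1}=F(u_t)$. Set
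\[
\rho\triangleq\eps^{1/(\alpha+1)},\qquad\rho_t\triangleq\rho\,\beta^{-t/2}.
\]
We first show that the learner's flow is an approximate orbit of $F$. The map $F$ need not be smooth enough for \eqref{eq:dual}, and mollifying it at a single scale would give an exponent that depends on $d$. We therefore keep its fine scales only near the early points of the two flows.

\begin{proposition}\label{prop:orbit}
If the expert's flow is $L$-Markov, then $|v_{t+1}-F(v_t)|\le C\rho_t$ for all $t$.
\end{proposition}

\begin{proof}
For $j\ge0$, let $F_j$ be the convolution of $F$ with a standard mollifier of radius $2^{-j}$, and let $f_j\triangleq F_{j+1}-F_j$. Then $F=F_0+\sum_jf_j$, and $\|D^qf_j\|_\infty\le C2^{-j}2^{jq}$ for $0\le q\le\lceil s\rceil$. Define
\[
S_j\triangleq\{u_t,v_t:\ \rho\beta^{-t/4}\le2^{-j}\}.
\]
This set is empty if $2^{-j}<\rho$. Otherwise $|S_j|\le C(1+\log(2^{-j}/\rho))$.

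Fix a smooth, compactly supported $\zeta\ge0$ with $\sum_{n\in\mathbb Z^d}\zeta(\cdot-n)=1$. Let $\chi_j$ be the sum of those functions $\zeta(2^j\cdot-n)$ that are nonzero at some point of $S_j$. Then $0\le\chi_j\le1$, $\chi_j=1$ on $S_j$, and $\|D^q\chi_j\|_\infty\le C2^{jq}$. The support of $\chi_j$ has volume at most $C|S_j|2^{-jd}$. With a fixed smooth cutoff $\chi$ equal to $1$ on $\cP(\sX)$, put
\[
G\triangleq\chi F_0+\sum_j\chi_jf_j .
\]
Clearly $\|G\|_\infty\le C$. By \eqref{eq:bump} and $\alpha>1$,
\[
\|G\|_{H^s}\le C+C\sum_{j:\,2^{-j}\ge\rho}2^{j(\alpha-1)}\big(1+\log(2^{-j}/\rho)\big)^{1/2}\le C\rho^{1-\alpha}.
\]
On $\cP(\sX)$ we have $F-G=\sum_j(1-\chi_j)f_j$. At $u_t$ and $v_t$, only indices with $2^{-j}<\rho\beta^{-t/4}$ contribute to this sum. Therefore
\begin{equation}\label{eq:approx}
|F(z)-G(z)|\le C\rho\beta^{-t/4}\qquad\text{for }z\in\{u_t,v_t\}.
\end{equation}

Extend $g_G$ to $\R^d$, multiplying $|\mu|^2$ and the smooth extension of $p$ by $\chi$. By \eqref{eq:product}, each section of $g_G$ has $H^s$-norm at most $C\rho^{1-\alpha}$. Proposition~\ref{prop:square}, \eqref{eq:dual} and \eqref{eq:approx} now give
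\[
\sum_t\beta^t|v_{t+1}-G(v_t)|^2\le\sum_t\beta^t|F(u_t)-G(u_t)|^2+C\rho^{1-\alpha}\eps\le C\rho^2 .
\]
Thus $|v_{t+1}-G(v_t)|\le C\rho_t$. Applying \eqref{eq:approx} at $v_t$ finishes the proof.
\end{proof}

An approximate orbit can separate from a true orbit at rate $L^t$. The next theorem shows that matching the aggregate features prevents this.

\begin{theorem}\label{thm:markov}
Let $\beta\in(0,1)$ and $L\ge1$ be arbitrary, and let the expert's flow be $L$-Markov. Then, for every policy $\bpi$,
\[
\Delta_t\le C\beta^{-t/2}\eps^{1/(\alpha+1)}\quad\text{for all }t,\qquad\text{and}\qquad\cE(\bpi)\le C\eps^{1/(\alpha+1)} .
\]
\end{theorem}

\begin{proof}
Choose an integer $K\ge2$ such that
\begin{equation}\label{eq:K}
\frac{\beta}{1-\beta^K}+\frac{\beta^K}{1-\beta}\le\frac{1+\beta}{2}.
\end{equation}
Write $F^\ell$ for the $\ell$-th iterate of $F$. By Proposition~\ref{prop:orbit}, both flows $w\in\{u,v\}$ satisfy
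\begin{equation}\label{eq:iterate}
|w_{j+\ell}-F^\ell(w_j)|\le C\rho_j\qquad\text{for all }j\ge0\text{ and }0\le\ell\le K^2 .
\end{equation}
Since $\alpha>1$, we can fix a constant $M$ such that
\begin{equation}\label{eq:M}
2C_0M^{-\alpha-1}\sup_{t\ge0}\,(t+K)^s\beta^{t(\alpha-1)/2}<\frac{1-\beta}{2}.
\end{equation}

\emph{Step 1: large errors occur only at approximately periodic points.} Suppose that $\Delta_t>M\rho_t$, and let $z\in\{u_t,v_t\}$. We claim that
\begin{equation}\label{eq:periodic}
|F^\ell(z)-z|\le C\rho_t\qquad\text{for some }1\le\ell<K .
\end{equation}
Apply Proposition~\ref{prop:cutoff} with center $z$, radius $h=M\rho_t<2$ and $n=t+K$. Put $c_j\triangleq\psi(u_j)-\psi(v_j)$. Since $\eps=(h\beta^{t/2}/M)^{\alpha+1}$, inequality \eqref{eq:M} gives
\begin{equation}\label{eq:balance}
\Big|\sum_j\beta^jc_j\Big|\le C_0(t+K)^s\,h\,M^{-\alpha-1}\beta^{t(\alpha+1)/2}<\frac{1-\beta}{2}\,\beta^t .
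\end{equation}
As $\Delta_t>h$, we have $|c_t|=1$. Let $\tau\le t$ be the first index with $c_\tau\ne0$, so that $c_\tau=\pm1$. Let $w=v$ if $c_\tau=1$, and $w=u$ otherwise. Then
\[
\Big|\sum_j\beta^jc_j\Big|\ge\beta^\tau-\sum_{j>\tau}\beta^j\psi(w_j).
\]
Recall that $\psi(w_j)\in\{0,1\}$ for $j<t+K$. Suppose that the indices $j<t+K$ with $\psi(w_j)=1$ were pairwise at least $K$ apart. Then \eqref{eq:K} would give
\[
\sum_{j>\tau}\beta^j\psi(w_j)\le\frac{\beta^{\tau+1}}{1-\beta^K}+\frac{\beta^{t+K}}{1-\beta}\le\frac{1+\beta}{2}\,\beta^\tau ,
\]
contradicting \eqref{eq:balance}. Hence there are $j<t+K$ and $1\le\ell<K$ with $w_j,w_{j+\ell}\in B(z,h)$. By \eqref{eq:iterate} and $\rho_j\le\beta^{-K/2}\rho_t$,
\[
|F^\ell(z)-z|\le L^\ell h+C\rho_j+h\le C\rho_t ,
\]
which is \eqref{eq:periodic}.

\emph{Step 2: errors accumulate additively.} We claim that for every $t$ there is an integer $1\le P\le K^2$ such that
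\begin{equation}\label{eq:additive}
\Delta_{t+P}\le\Delta_t+C\rho_t .
\end{equation}
If $\Delta_t\le M\rho_t$, take $P=1$, since $\Delta_{t+1}\le L\Delta_t+C\rho_t\le C\rho_t$. Otherwise, let $P$ be the product of the two integers that Step~1 provides for $u_t$ and $v_t$. If $z$ is either of these points and $\ell$ is its integer, then
\[
|F^P(z)-z|\le\sum_{i=0}^{P/\ell-1}L^{i\ell}\,|F^\ell(z)-z|\le C\rho_t .
\]
By \eqref{eq:iterate}, both $|u_{t+P}-u_t|$ and $|v_{t+P}-v_t|$ are at most $C\rho_t$. This proves \eqref{eq:additive}.

\emph{Step 3: summation.} Starting from $t_0=0$, where $\Delta_0=0$, Step~2 produces times $t_0<t_1<\cdots$ with gaps at most $K^2$ and
\[
\Delta_{t_i}\le C\sum_{j\le t_i}\rho_j\le C\rho_{t_i}.
\]
For $t_i\le t<t_{i+1}$, \eqref{eq:iterate} gives $\Delta_t\le L^{K^2}\Delta_{t_i}+C\rho_{t_i}\le C\rho_t$. Consequently $\sum_t\beta^t\Delta_t\le C\rho\sum_t\beta^{t/2}\le C\rho$, and Proposition~\ref{prop:sim} applies.
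\end{proof}

The bounds on the flows did not use the reward, so they transfer to the Gaussian kernel.

\begin{proposition}\label{prop:gauss}
Let the kernel be Gaussian, and suppose that $\beta<1/2$ or that the expert's flow is $L$-Markov. For every $\theta\in(0,1/2)$ and $0<\eps\le1/2$, we have $\cE(\bpi)\le C_\theta(\log(1/\eps))^{-\theta}$.
\end{proposition}

\begin{proof}
Let $\eps_\alpha$ be the feature error of $\bpi$ for the Mat\'ern kernel of smoothness $\alpha$. Split its integral in \eqref{eq:fourier} at $|\xi|=R$, and use $|\widehat m_{x,a}|\le2/(1-\beta)$ on $|\xi|>R$. This gives
\[
\eps_\alpha^2\le C_\alpha\big(e^{\sigma^2R^2/2}\eps^2+R^{-2\alpha}\big).
\]
With $\sigma^2R^2=2\log(1/\eps)$, we get $\eps_\alpha\le C_\alpha(\log(1/\eps))^{-\alpha/2}$. Choose $\alpha>1$ with $\alpha/(2\alpha+2)\ge\theta$. Bound $\sum_t\beta^t\Delta_t$ by Theorem~\ref{thm:small} or~\ref{thm:markov}, and apply Proposition~\ref{prop:sim}.
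\end{proof}

\section{Sharpness of the Threshold and the Exponents}

We now prove the matching lower bounds. All of them use the same dynamics, which do not depend on the population. Let $\sX=\{0,1,2,3,4\}$, $\sA=\{0,1,2\}$ and $\mu_0=\delta_2$. Action $2$ in state $2$ leads to state $3$, and every action in state $3$ leads to state $4$. In all other cases the next state is $\min\{a,1\}$. Thus an agent can be in state $4$ only at time $2$.

For $|w|\le1/2$, let $b(w)\triangleq(\frac12-w)\delta_0+(\frac12+w)\delta_1$. Given a bounded real sequence $y$ and a small $\rho>0$, let $\bpi^{\rho y}$ be the policy that draws its action at time $t$ from $b(\rho y_t)$ in every state. Its flow is
\[
\delta_2,\ b(\rho y_0),\ b(\rho y_1),\ \ldots
\]
If $y$ is $L$-Markov with $L\ge2$, then so is this flow, because $|\delta_2-b(w)|\ge1$.

For two bounded sequences $y,z$ with $y_0=z_0$, define signed measures on $\R$ by
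\[
\nu_0\triangleq\sum_t\beta^t(\delta_{z_t}-\delta_{y_t}),\qquad
\nu_1\triangleq\sum_t\beta^t(z_{t+1}\delta_{z_t}-y_{t+1}\delta_{y_t}).
\]
Shifting the index shows that
\begin{equation}\label{eq:total}
\nu_1(\R)=\beta^{-1}\int w\,\nu_0(dw).
\end{equation}
Let $I\triangleq\lfloor\alpha\rfloor$, and call a signed measure \emph{balanced} if its moments of orders $0,\ldots,I$ vanish. If the kernel is Gaussian, $\alpha>1$ may be chosen arbitrarily in this section. The constants $c,C>0$ may now depend on $y$, $z$ and $\alpha$, but not on $\rho$.

\begin{proposition}\label{prop:reduction}
Let $y_0=z_0$ and $y_1\ne z_1$. For every small $\rho>0$ there is a reward with $\|r\|_\cH\le1$ for which $\bpi_E=\bpi^{\rho y}$ is an MFE, while $\bpi=\bpi^{\rho z}$ has $\cE(\bpi)\ge c\rho$. Moreover:
\begin{enumerate}[(i)]
\item if $\nu_0=\nu_1=0$, then $\eps=0$;
\item if $\nu_0$ and $\nu_1$ are balanced, then $\eps\le C\rho^\alpha$;
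\item if $\nu_0=0$ and $\nu_1$ is balanced, then $\eps\le C\rho^{\alpha+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take
\[
r(x,a,\mu)=c'\operatorname{sign}(z_1-y_1)\,1_{\{x=4\}}\big(\mu(1)-\tfrac12-\rho y_1\big)\,e^{-|\mu|^2/(2\sigma^2)} .
\]
Affine multiples of this Gaussian belong to both RKHSs, so $\|r\|_\cH\le1$ for a small $c'>0$ independent of $\rho$. Against the flow of $\bpi^{\rho y}$ every policy earns zero, so $\bpi^{\rho y}$ is an MFE. Against its own flow, $\bpi^{\rho z}$ earns zero, whereas playing action $2$ at time $0$ earns at least $c\rho$.

The time-zero terms of the two occupation measures cancel, and $m_{x,a}=0$ unless $x,a\in\{0,1\}$. For such $x,a$, the measure $m_{x,a}$ is the function $\beta\mu(x)$ times the image of
\[
\tfrac12\nu_0+(2a-1)\rho\,\nu_1
\]
under $w\mapsto b(\rho w)$. This proves (i).

By Taylor's formula, the image of a balanced measure has Fourier transform bounded by $C\min\{1,\rho|\xi|\}^{I+1}$. Since $I+1>\alpha$, its squared $H^{-s}$-norm is at most
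\[
C\int_{\R^d}\min\{1,\rho|\xi|\}^{2I+2}\,|\xi|^{-2\alpha-d}\,d\xi\le C\rho^{2\alpha}.
\]
Multiplication by a smooth, compactly supported extension of $\mu(x)$ is bounded on $H^{-s}$. For both kernels, $\omega(\xi)\le C(1+|\xi|^2)^{-s}$. Parts (ii) and (iii) now follow from \eqref{eq:fourier}.
\end{proof}

The constructions use greedy expansions \cite{Re57}. If $q\in[1/2,1)$ and $0\le w\le\sum_{n\ge0}Aq^n$, then $w$ is the sum of a subseries. It is obtained by accepting each term in turn whenever the running total stays at most $w$. Define
\[
\beta_\alpha\triangleq\tfrac12\quad\text{if }\alpha<2,\qquad\beta_\alpha\triangleq2^{-1/(4I+8)}\quad\text{if }\alpha\ge2 .
\]

\begin{theorem}\label{thm:lower}
For the dynamics above, there are rewards in the unit ball of $\cH$, equilibria $\bpi_E$ and policies $\bpi$ as follows.
\begin{enumerate}[(i)]
\item For every $\beta>1/2$, one can have $\eps=0$ and $\cE(\bpi)>0$.
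\item For every $\beta\in(0,1)$ and all small $\rho$, one can have a $2$-Markov expert flow, $\eps\le C\rho^\alpha$ and $\cE(\bpi)\ge c\rho$.
\item For every $\beta\ge\beta_\alpha$ there is $L$ such that, for all small $\rho$, one can have an $L$-Markov expert flow, $\eps\le C\rho^{\alpha+1}$ and $\cE(\bpi)\ge c\rho$.
\end{enumerate}
In particular, for the Gaussian kernel and any $\beta$, no bound $\cE(\bpi)\le C\eps^\theta$ with $\theta>0$ holds uniformly over $2$-Markov experts.
\end{theorem}

\begin{proof}
In each part we construct sequences that satisfy the corresponding hypothesis of Proposition~\ref{prop:reduction}.

(i) The $2^N$ subset sums of $\beta,\ldots,\beta^N$ lie in $[0,\beta/(1-\beta)]$. Hence two different subsets have sums within $\beta/((1-\beta)(2^N-1))$ of each other. Since $2\beta>1$, this gap is at most $\sum_{t\ge N+3}\beta^t$ for large $N$. A greedy expansion on the times $t\ge N+3$ then cancels it, leaving the times $N+1$ and $N+2$ unused. After shifting the index, we obtain $c_t\in\{-1,0,1\}$ and $n\ge2$ with
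\[
\sum_t\beta^tc_t=0,\qquad c_0=c_n=c_{n+1}=0,\qquad c_1\ne0,\qquad c_{n-1}\ne0 .
\]
For $t\ne n$, set $y_t=\max\{-c_t,0\}$ and $z_t=\max\{c_t,0\}$. Set $y_n=z_n=\lambda$, with $\lambda\in\R$ to be chosen. Then $\nu_0=(\sum_t\beta^tc_t)(\delta_1-\delta_0)=0$.

The term $t=n$ of $\nu_1$ vanishes because $y_{n+1}=z_{n+1}=0$. Thus $\nu_1$ is supported on $\{0,1\}$, and its total mass is zero by \eqref{eq:total}. Its mass at $1$ is
\[
\sum_{t\ne n}\beta^t(z_tz_{t+1}-y_ty_{t+1}).
\]
This is an affine function of $\lambda$ with slope $\beta^{n-1}c_{n-1}\ne0$. Taking $\lambda$ to be its zero gives $\nu_1=0$.

(ii) Let $N=2I+3$. The sequence equal to $2^{-t}$ for $t\le N$ and to $0$ afterwards is $1$-Markov. It remains $2$-Markov when its entries of indices $1,\ldots,N$ range over a small sphere in $\R^N$. On this sphere consider the $2I+2=N-1$ continuous functions
\[
\sum_t\beta^ty_t^j,\qquad\sum_t\beta^ty_t^jy_{t+1},\qquad0\le j\le I .
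\]
By the Borsuk--Ulam theorem, two different sequences $y,z$ give the same values. Hence $\nu_0$ and $\nu_1$ are balanced. Delete common initial entries until the sequences first differ at index $1$. This multiplies $\nu_0$ and $\nu_1$ by a power of $\beta$ and preserves the $2$-Markov property.

(iii) In both constructions below, $y$ consists of finitely many distinct nonzero values followed by zeros. It is therefore $L$-Markov for some $L\ge2$.

First let $\alpha<2$ and $\beta\ge1/2$, so that $I=1$. Let $n\ge2$ be the least integer with $\beta^n(1+\beta)\le\beta$. We check that $\beta\le\beta^n/(1-\beta)$. For $n=2$ this is the condition $\beta\ge1/2$. For $n>2$ we have $\beta+\beta^2>1$, so $\beta^n/(1-\beta)>\beta^{n-1}(1+\beta)>\beta$.

A greedy expansion starting at time $n$ thus gives $z_t\in\{0,1\}$, $t\ge1$, with $z_1=0$, $z_n=z_{n+1}=1$ and $\sum_{t\ge1}\beta^tz_t=\beta$. Put
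\[
\lambda\triangleq\sum_{t\ge1}\beta^tz_tz_{t+1}\in(0,\beta],\qquad z_0=\lambda,\qquad y=(\lambda,1,0,0,\ldots).
\]
Then $\nu_0=0$. Also $\nu_1(\R)=0$ by \eqref{eq:total}, and $\int w\,\nu_1(dw)=\lambda-\lambda=0$. So $\nu_1$ is balanced.

Now let $\alpha\ge2$ and $N=I+2$, so that $\beta^{4N}\ge1/2$. Set $y_{2i}=2^i$ for $0\le i\le N$, $y_{2i+1}=\eta_i$ for $0\le i<N$, and $y_t=0$ for $t>2N$. We choose $\eta\in\R^N$ to solve
\begin{equation}\label{eq:system}
\sum_t\beta^ty_t^jy_{t+1}=\sum_{i=0}^{N-1}\beta^{2i}\big(2^{ij}\eta_i+\beta2^{i+1}\eta_i^j\big)=0,\qquad1\le j\le I .
\end{equation}
At the solution $\eta=0$, row $j$ of the Jacobian is a positive multiple of $((\beta^22^j)^i)_{0\le i<N}$. Any $I$ columns are independent, since a generalized Vandermonde matrix with distinct positive nodes is nonsingular. Hence the Jacobian has rank $I$, and no nonzero vector in its row space has $I=N-2$ zero entries.

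It follows that none of the functionals $\eta_i$ and $\eta_i-\eta_{i'}$, $i\ne i'$, vanishes identically on the kernel of the Jacobian. Some kernel vector $\eta^0$ therefore has distinct nonzero entries. The implicit function theorem gives solutions $\tau\eta^0+O(\tau^2)$ of \eqref{eq:system}. For small $\tau\ne0$ their entries are distinct, nonzero and smaller than $1$, as required.

Set $z_0=y_0$. For $1\le i\le2N$, consider the progression of times $\{2i+4Nn:n\ge0\}$. These progressions are disjoint, and the $i$-th has total weight
\[
\frac{\beta^{2i}}{1-\beta^{4N}}\ge2\beta^{2i}\ge\beta^i .
\]
Choose greedily a subset of it with weight $\beta^i$, and put $z_t=y_i$ there. Put $z_t=0$ at all remaining times. Then $\nu_0=0$ and $z_1=0\ne y_1$. Since $z$ vanishes at odd times, $z_tz_{t+1}=0$ for all $t$. By \eqref{eq:total} and \eqref{eq:system}, $\nu_1$ is balanced.

The assertion about the Gaussian kernel follows from (ii) with $\alpha>\max\{1,1/\theta\}$.
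\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} has no counterpart for linear reward models. Let $\Phi$ be any continuous finite-dimensional feature map whose coordinates span $1_{\{x=4\}}$ and $1_{\{x=4\}}\mu(1)$. Apply the argument of (ii) directly to $y\mapsto\langle\Phi\rangle_{\bpi^{\rho y}}$, with $N$ larger than the dimension, and omit the Gaussian factor from the reward. For every $\beta$, this gives a $2$-Markov MFE and an exploitable policy with equal feature expectations.
\end{remark}

\begin{remark}
The independence of $L$ in Theorem~\ref{thm:markov} is lost for lotteries over flows, so it does not follow from linear testing alone. Let $L\ge2$ and $y_t=\frac12\min\{1,L^{t-n}\}$, and use the policies above with $\rho=1$. Let the whole population follow $(y_0,y_2,y_3,\ldots)$ with probability $\beta/(1+\beta)$, and $(y_0,y_0,y_1,\ldots)$ otherwise. Each transition $(y_t,y_{t+1})$ with $t\ge2$ receives expected weight $\beta^t$, exactly as under $y$. As $n\to\infty$, the averaged feature expectation therefore has error $O(L^{-n})$. Yet both flows have $\sum_t\beta^t\Delta_t\ge c\beta^n$. A H\"older bound on this distance for lotteries thus has exponent at most $\log(1/\beta)/\log L$.
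\end{remark}

\section{Extension to Finite-Horizon Setting}\label{sec:finite}

We turn to the finite-horizon setting of \cite[Section~6]{AKS}, in which all sums over time stop at $T-1$. The relevant quantity is now arithmetic:
\[
\gamma_T(\beta)\triangleq\min\Big\{\Big|\sum_{t<T}c_t\beta^t\Big|:\ c\in\{-1,0,1\}^T,\ c\ne0\Big\}.
\]
For fixed $T$ it vanishes at only finitely many $\beta$. By the rational root theorem, it is positive at every rational $\beta\in(0,1)$.

\begin{theorem}\label{thm:finite}
Let the horizon $T$ be finite and let the expert be any MFE.
\begin{enumerate}[(i)]
\item If $\gamma_T(\beta)>0$, then every solution of $\mathbf{(AFM)}$ generates the expert's flow and is an MFE.
\item If, in addition, the kernel is Mat\'ern, then $\cE(\bpi)\le C\big(T^s\eps/\gamma_T(\beta)\big)^{1/\alpha}$, with $C$ independent of $T$.
\item If $\beta>1/2$ and $\theta>0$, then any bound $\cE(\bpi)\le C_T\,\eps^\theta$ that holds for all experts under the dynamics of Section~5 has $C_T\ge c\beta^{-\theta T}$ for $T\ge3$.
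\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:sim} and~\ref{prop:cutoff} and identity \eqref{eq:mass} hold for finite $T$, with the same proofs and constants.

(i) If $u_t\ne v_t$, apply \eqref{eq:mass} to the indicator of $u_t$. This gives a nonzero polynomial with coefficients in $\{-1,0,1\}$ and degree less than $T$ that vanishes at $\beta$, a contradiction.

(ii) If $\Delta_t>0$, apply Proposition~\ref{prop:cutoff} with $z=u_t$, $h=\Delta_t$ and $n=T$. All differences $\psi(u_j)-\psi(v_j)$ lie in $\{-1,0,1\}$, and the one with $j=t$ equals $1$. Thus $\gamma_T(\beta)\le C_0T^s\Delta_t^{-\alpha}\eps$. Proposition~\ref{prop:sim} gives the claim, since $\eps\le C$ and $\gamma_T(\beta)\le1$.

(iii) Truncate the example of Theorem~\ref{thm:lower}(i). Rewards are earned only at time $2$, so the expert remains an MFE and $\cE(\bpi)$ is a positive constant. The untruncated feature expectations agree, so $\eps\le C\beta^T$.
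\end{proof}

\section{Traffic Example}

The experts in Section~5 are indifferent among their actions. The following example shows that certification also fails for strict equilibria.

Drivers travel on one of two routes, $\sX=\sA=\{0,1\}$, and the action is the next route. All drivers start on route $0$, and $\beta=0.9$. They benefit from traveling in a convoy, more so on route $1$, and lose one unit when they change routes:
\[
r(x,a,\mu)=(1+2x)\,\mu(x)+1_{\{a=x\}},\qquad\mu\in\{\delta_0,\delta_1\}.
\]
Only these values matter, and they can be interpolated by an element of $\cH$. We do not normalize its norm.

The expert convoy uses route $1$ at time $1$ only. At any time $t\ge1$, a driver on route $0$ strictly prefers to stay. A driver on route $1$ gains $-1+\beta/(1-\beta)=8$ by returning, and any delay discounts this gain. At time $0$, joining the convoy gains $-1+3\beta-\beta=0.8$. Following the convoy is therefore the unique optimal path.

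The learner's convoy uses route $1$ exactly at the times in a set $S$ of even integers with $\sum_{t\in S}\beta^t=\beta$. Such a set exists because $\beta^2\ge1/2$ and $\beta<\beta^8/(1-\beta^2)$. The greedy expansion starting at time $8$ gives $S=\{8,10,22,38,\ldots\}$. Both populations then have the occupation measure
\[
8.1\,\delta_{(0,0,\delta_0)}+\delta_{(0,1,\delta_0)}+0.9\,\delta_{(1,0,\delta_1)},
\]
so their feature expectations agree for every kernel on $\sZ$. However, a driver who waits on route $1$ at time $9$ saves $\beta^8+\beta^9$ in switching costs and loses only $\beta^9$. Hence $\cE(\bpi)\ge\beta^8>0.43$. This is consistent with Theorem~\ref{thm:exact}, since the expert's flow $\delta_0,\delta_1,\delta_0,\delta_0,\ldots$ is not Markov.

The exceptional discount factors in Theorem~\ref{thm:finite} also occur. Take $T=6$, $S=\{2,4\}$, and let $\beta\approx0.682$ be the real root of $\beta+\beta^3=1$. The expert remains an MFE because $2\beta>1$ and $\beta+\beta^2+\beta^3+\beta^4>1$. The occupation measures again coincide, and $\cE(\bpi)\ge\beta^2$.

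\section{Conclusion}

We determined when a single kernel feature expectation certifies a non-stationary MFE. It does so in every game exactly when $\beta\le1/2$, at every discount factor for Markov experts, and at every rational discount factor over a finite horizon. In these cases one equation in the RKHS implies all the flow constraints of the time-indexed formulation. The cost is a loss of stability, from linear to H\"older for Mat\'ern kernels and to worse than any power for the Gaussian kernel.

Several questions remain open. For $\alpha\ge2$ and $1/2\le\beta<\beta_\alpha$, we have only located the optimal exponent for Lipschitz Markov experts between $1/(\alpha+1)$ and $1/\alpha$. We have not found the exact rate for the Gaussian kernel, or the rate for non-Markov experts at $\beta=1/2$. The constant in Theorem~\ref{thm:markov} contains a factor $L^{O(K^2)}$, which we have not tried to optimize. Finally, our guarantees apply to any policy with small feature error, but finding one is a non-convex mean-field control problem for which we give no algorithm.

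\end{document}
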